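\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title[Pure approximate equilibria in large games]
{Sharp asymptotics for pure approximate Nash equilibria in smooth large games}
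\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\eps_N$ be the smallest $\eps$ for which a symmetric $N$-player game on $\R^d$ has a pure $\eps$-Nash equilibrium. For coercive costs with a bounded and sufficiently smooth mean field interaction, we show that $\eps_N=O(1/N)$. If the cost is also Lasry--Lions monotone and its mean field equilibrium is regular with connected support, then $N\eps_N$ converges to a maximal cycle mean of the interaction kernel over the support. When this constant is positive, a positive fraction of the players must randomize in every exact equilibrium of a large game. If the regular equilibrium is instead carried by finitely many nondegenerate minima, with rationally independent weights, then the set of $N$ admitting a pure equilibrium has a density, equal to the volume of an explicit polytope modulo a lattice. It follows that, among smooth monotone convolution kernels vanishing at infinity, only the even ones yield pure equilibria for every confinement and all large $N$.
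\end{abstract}

\maketitle

\section{Introduction}

Consider $N$ players who each choose an action in $\R^d$. At the profile $\bx=(x^1,\dots,x^N)$, player $i$ pays $F(x^i,\mu^{-i}_\bx)$, where $\mu^{-i}_\bx$ is the empirical measure of the other actions. The most that any player can save by deviating is the \emph{regret}
\[
R(\bx):=\max_{1\le i\le N}\ \sup_{y\in\R^d}\big[F(x^i,\mu_\bx^{-i})-F(y,\mu_\bx^{-i})\big].
\]
The profile is a pure $\eps$-Nash equilibrium if $R(\bx)\le\eps$, and a pure Nash equilibrium if $R(\bx)=0$. For large $N$, the theory of Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC} replaces profiles by a \emph{mean field equilibrium} (MFE), that is, a probability measure $m$ carried by the minimizers of $F(\cdot,m)$.

Tangpi and Touzi \cite{TT} obtain such measures as zero temperature limits of invariant laws of a McKean--Vlasov Langevin equation. They return to the finite game by sampling: independent draws from $m$ have regret tending to zero \cite[Theorem 3.6]{TT}. Their comparison with exact Nash equilibria \cite[Theorem 3.10]{TT} assumes strong displacement monotonicity, under which $m$ is a Dirac mass. Under Lasry--Lions monotonicity alone, $m$ may be spread out, and the finite game need not have a pure equilibrium to be approximated. We therefore ask how close the best profile comes:
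\[
\text{what is the asymptotic behavior of }\quad \eps_N:=\min_{\bx\in(\R^d)^N}R(\bx)\,?
\]

The answer comes from a term that the mean field limit discards. Let $k(x,y)$ be the linear derivative of $F(x,\cdot)$ at $m$. Since players do not interact with themselves, a player at $x$ faces the common cost landscape minus $\frac1Nk(\cdot,x)$, to first order. Take players at $a_1,\dots,a_n$ and let each of them consider moving to the position of the next. When their gains are added, the common landscape cancels. The mean gain that remains, multiplied by $N$ and maximized over cycles, is
\begin{equation}\label{eq:lambda}
\lambda(m):=\sup\Big\{\frac1n\sum_{j=1}^n\big[k(a_{j+1},a_j)-k(a_j,a_j)\big]:\ n\ge1,\ a_1,\dots,a_n\in\supp m,\ a_{n+1}=a_1\Big\}.
\end{equation}
We show that, under the conditions below, these cycles are the only obstruction at order $1/N$.

\subsection{Description of the main results}
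Throughout, the cost is coercive and the interaction is bounded and smooth (Assumption \ref{ass}). Neither convexity nor a potential structure is assumed. An MFE $m$ is \emph{regular} if its support is the whole set of minimizers of $F(\cdot,m)$ and the linearized equilibrium condition is injective. It is \emph{controllable} if infinitesimal displacements of the players generate a dense set of cost perturbations on these minimizers (Definition \ref{def:reg}).
\begin{enumerate}
\item[(i)] Theorem \ref{thm:first} gives $\eps_N=O(1/N)$. Profiles converging to an MFE $m$ have regret at least $(\lambda(m)-o(1))/N$, and this bound is attained when $m$ is controllable.
\item[(ii)] If $F$ is Lasry--Lions monotone and $m$ is regular with connected support, Theorem \ref{thm:mono} gives
\[
\lim_{N\to\infty}N\eps_N=\lambda(m).
\]
If moreover $\lambda(m)>0$, then in every mixed equilibrium of a large game a positive fraction of the players randomize. This is the case as soon as the matrix $\nabla_x\nabla_yk(x,x)$ fails to be symmetric at one interior point of the support.
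\item[(iii)] If $F$ is Lasry--Lions monotone and $m$ is regular and carried by finitely many nondegenerate minima, Theorem \ref{thm:finite} counts pure equilibria by lattice points in a polytope. For rationally independent weights it gives the density of the set $\{N:\eps_N=0\}$, which can lie strictly between $0$ and $1$. If $m$ is controllable and the polytope has an interior point, it also gives the asymptotics of $N^2\eps_N$.
\item[(iv)] Let $F(x,m)=g(x)+\varphi*m(x)$ be Lasry--Lions monotone, with $\varphi$ smooth and vanishing at infinity. By Theorem \ref{thm:potential}, pure equilibria exist for all smooth coercive $g$ and all large $N$ if and only if $\varphi$ is even.
\end{enumerate}

\subsection{Related literature}
Pure approximate equilibria of large games are usually built in one of two ways. The first is independent sampling, as in Kalai \cite{Kalai} and \cite{TT}; see Djete and Touzi \cite{DT} for a recent treatment of approximate equilibria in mean field games. Even for smooth costs, sampling produces fluctuations of order $N^{-1/2}$.

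The second is rounding, which goes back to Rashid \cite{Rashid}. Improving on Daskalakis and Papadimitriou \cite{DP}, Azrieli and Shmaya \cite[Theorem 6.1]{AS} obtain regret $O(s/N)$, in our scaling, for anonymous games with $s$ actions. Liu, Oudjane and Wan \cite[Proposition 2.4]{LOW} obtain $O(\sqrt q/N)$ when costs are Lipschitz in a $q$-dimensional aggregate. These results allow heterogeneous players, which ours do not. They are upper bounds, and they degenerate for interactions of infinite rank. We obtain the rate $1/N$ without any rank condition, and the exact constant for an individual game. We are not aware of an earlier result identifying this constant.

That limits of Nash equilibria are mean field equilibria is classical in the static case \cite{Card}. In the converse direction, Nutz, San Mart\'in and Tan \cite{NST} show that some of the multiple equilibria of a stopping game with strategic complementarity are not such limits. Carmona and Podczeck \cite{CP20,CP21} prove that large anonymous games have pure equilibria for generic distributions of payoff functions. With identical players, we find that pure equilibria can be absent even when the MFE is unique and the game is monotone. Theorem \ref{thm:potential} is a partial converse to the existence of pure equilibria in potential games \cite{MS}. A converse in the same spirit was proved for cost sharing games by Gopalakrishnan, Marden and Wierman \cite{GMW}. Recent work on Langevin dynamics for nonconvex monotone games \cite{MPV,SSMC,WC} concerns their convergence to the regularized mean field equilibrium, a question distinct from ours.

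Two of our tools are borrowed. Lemma \ref{lem:dual} is the chain construction of Rockafellar \cite{Rock} and Rochet \cite{Rochet}; on a finite set, \eqref{eq:lambda} is the extremal cycle mean studied by Karp \cite{Karp}. Lemma \ref{lem:quad} applies the iterated rounding of Beck and Fiala \cite{BF} across dyadic scales.

\subsection{Outline of the rest of the paper}
Section \ref{sec:frame} sets up the finite game, and Section \ref{sec:results} states the results. Sections \ref{sec:first} and \ref{sec:mono} prove Theorems \ref{thm:first} and \ref{thm:mono}. Section \ref{sec:finite} proves Theorems \ref{thm:finite} and \ref{thm:potential}.

\section{The general framework}\label{sec:frame}

\subsection{Notations}
We write $\cW_p$ for the $p$-Wasserstein distance and $\cP_2(\R^d)$ for the probability measures with finite second moment, equipped with $\cW_2$. For compact $D\subset\R^d$, the space $\cP(D)$ of probability measures on $D$ is compact. Convergence of measures means weak convergence. For $N\ge2$ and $\bx\in(\R^d)^N$, put
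\[
\mu_\bx:=\frac1N\sum_{j}\delta_{x^j},\qquad \mu_\bx^{-i}:=\frac1{N-1}\sum_{j\ne i}\delta_{x^j}.
\]
We drop the subscript when the profile is clear. A sequence of profiles $\bx^N\in(\R^d)^N$ appearing in a hypothesis may be indexed by any infinite set of integers $N$. For a kernel $k$, the symbols $\nabla_x$ and $\nabla_y$ denote the gradients in its first and second arguments.

A linear derivative of $F:\R^d\times\cP_2(\R^d)\to\R$ is a continuous function $\delta_mF$ such that
\begin{equation}\label{eq:lin}
F(x,\nu')-F(x,\nu)=\int_0^1\!\!\int\delta_mF\big(x,\nu+t(\nu'-\nu),y\big)\,(\nu'-\nu)(dy)\,dt .
\end{equation}

\subsection{Finite population game}
The following conditions are in force throughout.

\begin{assumption}\label{ass}
{\rm(i)} The function $F(\cdot,\delta_0)$ is of class $C^2$ and coercive, i.e.\ it tends to $+\infty$ at infinity.

{\rm(ii)} $F$ has a bounded linear derivative, and the derivatives $\partial_x^\alpha\partial_y^\beta\delta_mF(x,m,y)$ exist and are jointly continuous for $|\alpha|\le2$ and $|\beta|\le d+1$.
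\end{assumption}

By \eqref{eq:lin}, the difference $F(x,\nu)-F(x,\delta_0)$ is bounded. Hence we can fix a closed cube $D$ whose interior contains every point at which some $F(\cdot,\nu)$, or some average of such functions, is within $1$ of its infimum. The supremum defining $R$ may then be restricted to $y\in D$, and $R(\bx)\le1$ implies $\bx\in D^N$. The function $R$ is continuous and coercive. Thus $\eps_N$ is attained, and $\eps_N=0$ exactly when a pure Nash equilibrium exists.

Formula \eqref{eq:lin} also gives
\begin{equation}\label{eq:lip}
\|F(\cdot,\nu)-F(\cdot,\nu')\|_{C^2(D)}\le C\,\cW_1(\nu,\nu'),\qquad \nu,\nu'\in\cP(D).
\end{equation}
Note that $\cW_1(\mu_\bx^{-i},\mu_\bx)\le C/N$ for $\bx\in D^N$.

A \emph{mixed Nash equilibrium} is a family $\mathbf X=(X^1,\dots,X^N)$ of independent random actions such that each $X^i$ almost surely minimizes $y\mapsto\mathbb E[F(y,\mu_{\mathbf X}^{-i})]$. Player $i$ \emph{randomizes} if the law of $X^i$ is not a Dirac mass.

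\section{Mean field equilibria and the cycle constant}\label{sec:results}

\subsection{Mean field limit and interaction kernel}
A measure $m\in\cP_2(\R^d)$ is an MFE if
\[
S:=\supp m\ \subset\ M:=\argmin F(\cdot,m).
\]
Such measures belong to $\cP(D)$, and one exists by Kakutani's theorem \cite{Card}. If $R(\bx^N)\to0$, every limit point of $\mu_{\bx^N}$ is an MFE. Indeed, \eqref{eq:lip} gives $\int F(\cdot,\mu_\bx)\,d\mu_\bx\le\min F(\cdot,\mu_\bx)+R(\bx)+C/N$ on $D^N$.

With an MFE $m$ we associate
\begin{gather*}
k(x,y):=\delta_mF(x,m,y)-\int\delta_mF(x,m,y')\,m(dy'),\\
c(x,y):=k(y,x)-k(x,x),\qquad b(x):=\nabla_xk(x,x).
\end{gather*}
The constant $\lambda(m)$ of \eqref{eq:lambda} is the supremum of the means of $c$ along cycles in $S$. It is finite and nonnegative, and it does not change if a function of $x$ alone or of $y$ alone is added to $k$. It vanishes exactly when the diagonal of $S\times S$ is cyclically monotone for the transport cost $-k$.

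The first-order effect on the cost of moving the population along a field $v\in C(S;\R^d)$ is
\[
Tv(x):=\int\nabla_yk(x,y)\cdot v(y)\,m(dy).
\]

\subsection{Assumptions and examples}

\begin{definition}\label{def:reg}
(i) $F$ is \emph{Lasry--Lions monotone} if $\int[F(x,\nu)-F(x,\nu')](\nu-\nu')(dx)\ge0$ for all $\nu,\nu'$, and strictly so if equality forces $\nu=\nu'$.

(ii) An MFE is \emph{regular} if $S=M$ and if $\eta=0$ is the only finite signed measure on $S$ with total mass zero for which $\int k(\cdot,y)\,\eta(dy)$ is constant on $S$.

(iii) An MFE is \emph{controllable} if the functions $Tv+\text{constant}$, $v\in C(S;\R^d)$, are dense in $C(M)$.
\end{definition}

The equality $S=M$ is part of the definition of an MFE in \cite[Definition 3.2]{TT}. When $S=M$ is finite, controllability is a rank condition on the vectors $\nabla_yk(a,a')$, $a,a'\in S$.

\begin{example}\label{ex:pair}
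Let $F(x,\nu)=g(x)+\int K(x,y)\,\nu(dy)$, with $g$ smooth and coercive and $K$ smooth and bounded. Then Assumption \ref{ass} holds, and $\lambda(m)$ can be computed with $K$ in place of $k$. If $F$ is strictly Lasry--Lions monotone, regularity reduces to $S=M$.

Every compactly supported $m$ is an MFE of such a game with $S=M$. Indeed, take a smooth coercive $\rho\ge0$ with zero set $\supp m$, and put
\begin{equation}\label{eq:model}
F(x,\nu)=\rho(x)+\int K(x,y)\,(\nu-m)(dy).
\end{equation}
\end{example}

\subsection{Main results}
The first result requires no monotonicity.

\begin{theorem}\label{thm:first}
Let Assumption \ref{ass} hold and let $m$ be an MFE.
\begin{enumerate}
\item[(i)] There are profiles $\bx^N\in S^N$, $N\ge2$, with $\mu_{\bx^N}\to m$ and $R(\bx^N)\le C/N$. In particular $\eps_N=O(1/N)$.
\item[(ii)] If $\mu_{\bx^N}\to m$, then $\liminf NR(\bx^N)\ge\lambda(m)$. In particular, limits of pure Nash equilibria satisfy $\lambda(m)=0$.
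\item[(iii)] If $m$ is controllable, there are profiles $\bx^N$, $N\ge2$, with $\mu_{\bx^N}\to m$ and $NR(\bx^N)\to\lambda(m)$. If every MFE is controllable, then $N\eps_N$ converges to the infimum of $\lambda$ over all MFE.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mono}
Let Assumption \ref{ass} hold, let $F$ be Lasry--Lions monotone, and let $m$ be a regular MFE. Then $m$ is the only MFE, and the following hold.
\begin{enumerate}
\item[(i)] If $S$ is connected, then $m$ is controllable. Whenever $m$ is controllable,
\[
\lim_{N\to\infty}N\eps_N=\lambda(m)=\min_{u\in C(S)}\ \max_{x,y\in S}\big[c(x,y)+u(x)-u(y)\big].
\]
\item[(ii)] If $\lambda(m)>0$, there is $\alpha>0$ such that, for all large $N$, at least $\alpha N$ players randomize in every mixed Nash equilibrium.
\item[(iii)] We have $\lambda(m)>0$ if $b$ has nonzero circulation along a closed $C^1$ curve in $S$. This holds if $\nabla_x\nabla_yk(x,x)$ is not symmetric at some interior point $x$ of $S$.
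\end{enumerate}
\end{theorem}

\begin{example}\label{ex:disc}
Let $m$ be uniform on the unit disc of $\R^2$, and let $\chi\in C_c^\infty(\R^2)$ equal $1$ on the disc. Consider \eqref{eq:model} with
\[
K(x,y)=e^{-|x-y|^2/2}+\theta\,\chi(x)\chi(y)\det(x,y).
\]
The first term is strictly positive definite and the second is antisymmetric, so $F$ is strictly Lasry--Lions monotone. Theorem \ref{thm:mono} gives
\[
\lim_{N\to\infty}N\eps_N=\max_{t\in\R}\big[e^{\cos t-1}-1+\theta\sin t\big].
\]
To bound $\lambda(m)$ from above, bound each term of a cycle, noting that for given $|x-y|$ the quantity $|\det(x,y)|$ is largest when both points lie on the unit circle. To bound it from below, use the cycles on the circle with constant angular step in $2\pi\mathbb Q$.

The limit is positive for every $\theta\ne0$, while $\theta=0$ is a potential game. Thus an arbitrarily small smooth perturbation, which leaves the MFE unchanged, removes all pure equilibria for large $N$.
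\end{example}

We turn to finite supports. Let $F$ be Lasry--Lions monotone, with a regular MFE such that
\begin{equation}\label{eq:atoms}
m=\sum_{j=1}^rp_j\delta_{a_j},\qquad r\ge2,\quad p_j>0,\quad H_j:=\nabla_x^2F(a_j,m)\ \text{positive definite},
\end{equation}
where the $a_j$ are distinct. Put
\[
E:=\Big\{z\in\R^r:\sum_jz_j=0\Big\},\qquad \Lambda:=E\cap\Z^r,\qquad Z_N:=E\cap(\Z^r-Np),
\]
and normalize volume on $E$ so that the torus $E/\Lambda$ has volume one. A pair $(z,v)\in Z_N\times(\R^d)^r$ describes $Np_j+z_j$ players placed at $a_j+v_j/N$. For $(z,v)\in E\times(\R^d)^r$, define
\begin{align*}
\ell_{z,v}(x)&:=\sum_j\big[z_j\,k(x,a_j)+p_j\nabla_yk(x,a_j)\cdot v_j\big],\\
\gamma(z,v)&:=\max_{j\ne l}\big[\ell_{z,v}(a_j)-\ell_{z,v}(a_l)+c(a_j,a_l)\big],\\
w_j(z,v)&:=H_jv_j+\nabla\ell_{z,v}(a_j)-b(a_j).
\end{align*}
To leading order, $\gamma/N$ is the largest gain from moving to another atom, and $w_j/N$ is the cost gradient of a player near $a_j$. By Lemma \ref{lem:J} below, the system $w_1=\dots=w_r=0$ has a unique solution $v(z)$, which is affine in $z$. Set
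\[
P_\tau:=\{z\in E:\gamma(z,v(z))\le\tau\},\qquad P:=P_0 .
\]

\begin{theorem}\label{thm:finite}
Let Assumption \ref{ass} hold, let $F$ be Lasry--Lions monotone, and let $m$ be a regular MFE satisfying \eqref{eq:atoms}. Let $\cN_N$ be the number of pure Nash equilibria, up to relabeling of the players.
\begin{enumerate}
\item[(i)] $P$ is a compact convex polytope, nonempty if and only if $\lambda(m)=0$. For every $\tau>0$ and all large $N$,
\[
\#(Z_N\cap P_{-\tau})\le\cN_N\le\#(Z_N\cap P_\tau).
\]
\item[(ii)] If $p_1,\dots,p_r$ are linearly independent over $\mathbb Q$, then the set $\{N:\eps_N=0\}$ has a natural density, equal to the volume of the image of $P$ in $E/\Lambda$. Moreover, the Ces\`aro means of $\cN_N$ converge to $\vol P$.
\item[(iii)] If $m$ is controllable and $P$ has an interior point, then
\[
N^2\eps_N=\min_{z\in Z_N}\Psi(z)+o(1),\qquad \Psi(z):=\min_{v:\,\gamma(z,v)\le0}\ \max_j\ \tfrac12\,w_j(z,v)\cdot H_j^{-1}w_j(z,v).
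\]
The function $\Psi$ is finite, convex and coercive on $E$, and its zero set is $P$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:rps}
Let $r=3$, with rationally independent weights. Take $\chi_1,\chi_2,\chi_3\in C_c^\infty(\R^d)$ with disjoint supports and $\chi_j=1$ near $a_j$. Consider \eqref{eq:model} with $\nabla^2\rho(a_j)$ positive definite and
\[
K(x,y)=\sum_{j,l}A_{jl}\chi_j(x)\chi_l(y),\qquad A=\begin{pmatrix}1&\theta&-\theta\\-\theta&1&\theta\\\theta&-\theta&1\end{pmatrix}.
\]
This is rock--paper--scissors with congestion. We check at the end of Section \ref{sec:finite} that, for $|\theta|\le\frac13$, pure equilibria exist for a set of $N$ of density
\[
\frac{1-3\theta^2}{1+3\theta^2}.
\]
For $\theta=\frac13$, this is half of all population sizes. We also check that $\limsup N\eps_N>0=\lambda(m)$ when $0<|\theta|\le\frac13$. Hence controllability cannot be dropped from Theorem \ref{thm:mono} (i).
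\end{example}

The last result concerns convolution costs, as in \cite[Example 3.5]{TT}.

\begin{theorem}\label{thm:potential}
Let $\varphi\in C^\infty(\R^d)$ vanish at infinity, and assume that $(x,\nu)\mapsto\varphi*\nu(x)$ is Lasry--Lions monotone. Consider the costs $F(x,\nu)=g(x)+\varphi*\nu(x)$ with $g$ smooth and coercive.
\begin{enumerate}
\item[(i)] If $\varphi$ is even, a pure Nash equilibrium exists for every $g$ and every $N$.
\item[(ii)] If $\varphi$ is not even, there is a $g$ for which the MFE is unique and the set of $N$ without a pure Nash equilibrium has positive density.
\end{enumerate}
\end{theorem}

Part (i) is the classical statement for potential games, included for comparison.

\begin{remark}
If $S$ is infinite and $\lambda(m)=0$, Theorem \ref{thm:mono} (i) gives only $\eps_N=o(1/N)$. We do not decide whether exact pure equilibria exist in that case. Nor do we claim that the order $d+1$ in Assumption \ref{ass} is optimal.
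\end{remark}

\section{Cycles and first-order asymptotics of the regret}\label{sec:first}

We prove Theorem \ref{thm:first}, starting with the effect of removing one player.

\begin{lemma}\label{lem:self}
Let $\bx^N\in D^N$ and $\mu=\mu_{\bx^N}\to m$. Then, uniformly in $i$,
\begin{equation}\label{eq:self}
N\big[F(\cdot,\mu^{-i})-F(\cdot,\mu)\big]=-k(\cdot,x^i)+o(1)\quad\text{in }C^2(D).
\end{equation}
Consequently, uniformly in $i$ and in $y\in D$,
\begin{equation}\label{eq:gain}
N\big[F(x^i,\mu^{-i})-F(y,\mu^{-i})\big]=N\big[F(x^i,\mu)-F(y,\mu)\big]+c(x^i,y)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Insert $\mu^{-i}-\mu=(\mu-\delta_{x^i})/(N-1)$ in \eqref{eq:lin}. The measures between $\mu$ and $\mu^{-i}$ converge to $m$ uniformly in $i$. The functions $\partial_x^\alpha\delta_mF$, $|\alpha|\le2$, are uniformly continuous on the compact set $D\times\cP(D)\times D$. This gives \eqref{eq:self}. Evaluating it at $x^i$ and at $y$ gives \eqref{eq:gain}.
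\end{proof}

The next lemma provides the perturbation of the cost that a good profile should produce.

\begin{lemma}\label{lem:dual}
There is $u\in C(D)$ such that
\begin{equation}\label{eq:sub}
c(x,y)+u(x)-u(y)\le\lambda(m)\qquad\text{for all }x\in S,\ y\in D.
\end{equation}
Moreover, $\lambda(m)=\min_{u\in C(S)}\max_{x,y\in S}[c(x,y)+u(x)-u(y)]$.
\end{lemma}

\begin{proof}
Define
\[
u(y):=\sup\Big\{\sum_{j=1}^n\big[c(a_j,a_{j+1})-\lambda(m)\big]:\ n\ge1,\ a_1,\dots,a_n\in S,\ a_{n+1}=y\Big\}.
\]
Replacing $a_{n+1}$ by $a_1$ changes the sum by at most $2\max_{D\times D}|c|$ and makes it nonpositive. So $u$ is finite. It is Lipschitz on $D$, being a supremum of uniformly Lipschitz functions. Appending $y$ to a chain that ends at $x\in S$ gives $u(y)\ge u(x)+c(x,y)-\lambda(m)$, which is \eqref{eq:sub}.

Conversely, for any $u$, the terms $u(x)-u(y)$ cancel along a cycle. Hence the maximum in the statement is always at least $\lambda(m)$.
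\end{proof}

Independent samples from $m$ are too coarse at the scale $1/N$, so we use deterministic points.

\begin{lemma}\label{lem:quad}
There is a constant $C$, depending only on $D$, such that for every $m\in\cP(D)$ and every $N$, some $\bx\in(\supp m)^N$ satisfies
\[
\Big|\int f\,d(\mu_\bx-m)\Big|\le\frac CN\|f\|_{C^{d+1}(D)}\qquad\text{for all }f\in C^{d+1}(D).
\]
\end{lemma}

\begin{proof}
Approximating $m$ within $1/N$ in $\cW_1$ by a finitely supported measure on $\supp m$, we may assume that $Nm=\sum_l\beta_l\delta_{y_l}$ is a finite sum. Fix nested dyadic partitions of $D$, the $j$-th having $2^{jd}$ cells. Let $V_j$ be the space of functions that are polynomials of degree at most $d$ on each cell of the $j$-th partition. Its dimension is $\kappa_j=\binom{2d}{d}2^{jd}$. Choose $J$ such that $\kappa_J$ exceeds the number of atoms, and put $\beta^J:=\beta$.

We construct $\beta^{J-1},\dots,\beta^0$ so that $\beta^j$ has at most $\kappa_j$ noninteger coordinates. Start from $\beta^{j+1}$. While more than $\kappa_j$ coordinates are noninteger, there is a vector $h\ne0$, supported on these coordinates, with $\sum_lh_lf(y_l)=0$ for all $f\in V_j$. Move along $h$ until one more coordinate becomes an integer, and repeat. Call the outcome $\beta^j$.

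Integer coordinates never move, and coordinate $l$ stays in $[\lfloor\beta_l\rfloor,\lceil\beta_l\rceil]$. Hence the measure $\eta_j:=\sum_l(\beta^j_l-\beta^{j+1}_l)\delta_{y_l}$ annihilates $V_j$ and has total variation at most $\kappa_{j+1}$. By Taylor's formula, $f$ is within $C2^{-j(d+1)}\|f\|_{C^{d+1}}$ of $V_j$ in the uniform norm. Therefore
\[
\Big|\int f\,d\eta_j\Big|\le C2^{-j}\|f\|_{C^{d+1}} .
\]
Each $V_j$ contains the constants, so the coordinates of $\beta^0$ sum to $N$. Round its noninteger coordinates up or down so as to keep this sum. This changes the integral of $f$ by at most $\kappa_0\|f\|_\infty$ and yields nonnegative integer multiplicities. Summing the errors proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first} {\rm(i)}]
Let $\bx^N\in S^N$ be given by Lemma \ref{lem:quad}, so that $\mu_{\bx^N}\to m$. Put
\begin{equation}\label{eq:uN}
u_N:=N\big[F(\cdot,\mu_{\bx^N})-F(\cdot,m)\big].
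\end{equation}
The functions $\partial_x^\alpha\delta_mF(x,\nu,\cdot)$ with $|\alpha|\le1$, $x\in D$ and $\nu\in\cP(D)$ are bounded in $C^{d+1}(D)$. By \eqref{eq:lin} and Lemma \ref{lem:quad}, the sequence $(u_N)$ is bounded in $C^1(D)$. Each $x^i$ minimizes $F(\cdot,m)$, so the right side of \eqref{eq:gain} is bounded above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first} {\rm(ii)}]
Profiles outside $D^N$ have regret larger than $1$, so we may assume $\bx^N\in D^N$. Fix $a_1,\dots,a_n\in S$. Since $\mu_{\bx^N}\to m$, there are players $i_j=i_j(N)$ with $x^{i_j}\to a_j$. Put $i_{n+1}=i_1$ and $a_{n+1}=a_1$. Apply \eqref{eq:gain} with $i=i_j$ and $y=x^{i_{j+1}}$, and sum over $j$. The terms $F(\cdot,\mu)$ cancel, leaving
\begin{equation}\label{eq:cycle}
N\sum_{j=1}^n\big[F(x^{i_j},\mu^{-i_j})-F(x^{i_{j+1}},\mu^{-i_j})\big]=\sum_{j=1}^nc(a_j,a_{j+1})+o(1).
\end{equation}
The left side is at most $nNR(\bx^N)$. Divide by $n$, let $N\to\infty$, and take the supremum over cycles.
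\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first} {\rm(iii)}]
In view of (ii), the first claim follows if we show that
\[
e_N:=\inf_{\bx\in D^N}\Big\{\big(NR(\bx)-\lambda(m)\big)^++\cW_1(\mu_\bx,m)\Big\}\longrightarrow0 .
\]
Take $\bx^N$ and $u_N$ as in \eqref{eq:uN}. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $u_N$ converges uniformly on $D$ to some $u_\infty$. It suffices to prove $e_N\to0$ along the latter.

Let $u$ satisfy \eqref{eq:sub}, and fix $\tau>0$. By controllability, there is $v\in C(S;\R^d)$ such that $\bar u:=u_\infty+Tv$ is within $\tau$ of $u$ on $M$, up to an additive constant. Move the players to
\[
\tilde x^i:=x^i+\frac1Nv(x^i).
\]
These points lie in $D$ for large $N$, and $\mu_{\tilde\bx}\to m$. By \eqref{eq:lin} and Taylor's formula, uniformly on $D$,
\[
N\big[F(\cdot,\mu_{\tilde\bx})-F(\cdot,\mu_{\bx^N})\big]=\frac1N\sum_i\nabla_yk(\cdot,x^i)\cdot v(x^i)+o(1)=Tv+o(1).
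\]
Hence $N[F(\cdot,\mu_{\tilde\bx})-F(\cdot,m)]\to\bar u$ uniformly on $D$.

The function $U:=F(\cdot,m)-\min F(\cdot,m)$ and its gradient vanish on $S$, so $U(\tilde x^i)=O(N^{-2})$. Now \eqref{eq:gain} gives
\[
NR(\tilde\bx)\le\max_{x\in S,\ y\in D}\big[-NU(y)+\bar u(x)-\bar u(y)+c(x,y)\big]+o(1).
\]
Since $U\ge0$ vanishes exactly on $M$, compactness shows that this maximum converges to
\[
\max_{x\in S,\ y\in M}\big[\bar u(x)-\bar u(y)+c(x,y)\big]\le\lambda(m)+2\tau .
\]
Thus $\limsup e_N\le2\tau$, and $\tau$ is arbitrary.

If every MFE is controllable, the first claim gives $\limsup N\eps_N\le\inf\lambda$. Optimal profiles have regret tending to zero, so every subsequence of their empirical measures has a further subsequence converging to an MFE. By (ii), $\liminf N\eps_N\ge\inf\lambda$.
\end{proof}

\section{Monotone games: controllability and randomization}\label{sec:mono}

In this section and the next, $F$ is Lasry--Lions monotone and $m$ is a regular MFE. For signed measures on $D$, put $\cB(\eta,\eta'):=\iint k(x,y)\,\eta(dx)\,\eta'(dy)$. Apply monotonicity to $(1-t)m+t\nu$ and $(1-t)m+t\nu'$, divide by $t^2$, and let $t\downarrow0$. This gives $\cB(\nu-\nu',\nu-\nu')\ge0$ for $\nu,\nu'\in\cP(D)$. Hence
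\begin{equation}\label{eq:pos}
\cB(\eta,\eta)\ge0\quad\text{for every finite signed measure $\eta$ on $D$ with total mass zero.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
{\bf 1.} We prove uniqueness using the argument of Minty \cite{Minty}. Let $m'$ be an MFE. For $\nu\in\cP(D)$, monotonicity gives
\[
\int F(\cdot,\nu)\,d(\nu-m)\ge\int F(\cdot,m)\,d(\nu-m)\ge0 .
\]
For $\nu=m'$ the left side is nonpositive. So the middle term vanishes, and $m'$ is carried by $M=S$.

The same inequalities hold with $m'$ in place of $m$. Therefore $m_t:=m+t(m'-m)$ satisfies $\int F(\cdot,\nu)\,d(\nu-m_t)\ge0$ for $t\in[0,1]$. Take $\nu=(1-s)m_t+s\delta_y$ with $y\in D$, divide by $s$, and let $s\downarrow0$. This shows that $m_t$ is an MFE. For $t<1$ its support is $S$, so $F(\cdot,m_t)$ is constant on $S$. Differentiating at $t=0$, we find that $\int k(\cdot,y)\,(m'-m)(dy)$ is constant on $S$. Regularity gives $m'=m$.

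\medskip\noindent{\bf 2.} We prove (i). Let $S$ be connected, and let $\eta$ be a finite signed measure on $M=S$ that annihilates the constants and every $Tv$. By the Hahn--Banach theorem, it suffices to show that $\eta=0$.

The function $h(y):=\int k(x,y)\,\eta(dx)$ is of class $C^{d+1}$ on $\R^d$, and $\int\nabla h\cdot v\,dm=0$ for all $v$. Taking $v=\nabla h$ shows that $\nabla h=0$ on $S$. By Morse's theorem \cite{Morse}, the critical values of a real $C^d$ function on $\R^d$ form a Lebesgue null set. So $h(S)$ is a null interval, and $h$ is constant on $S$.

It follows that $\cB(\eta,\eta')=0$ for every $\eta'$ on $S$ with total mass zero, including $\eta'=\eta$. By \eqref{eq:pos}, for all real $t$,
\[
0\le\cB(\eta+t\eta',\eta+t\eta')=t\,\cB(\eta',\eta)+t^2\cB(\eta',\eta').
\]
Hence $\cB(\eta',\eta)=0$. Choosing $\eta'=\delta_x-\delta_{x'}$ shows that $\int k(\cdot,y)\,\eta(dy)$ is constant on $S$, so $\eta=0$ by regularity. Thus $m$ is controllable. The formula for the limit follows from Step 1, Theorem \ref{thm:first} (iii) and Lemma \ref{lem:dual}.

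\medskip\noindent{\bf 3.} Suppose that (ii) fails. Then, along a subsequence, there are mixed equilibria $\mathbf X$ in which only $o(N)$ players randomize. Let $\mathcal X_N\subset D^N$ be the set of profiles in which every nonrandomizing player uses her equilibrium action. Then $\mathbf X\in\mathcal X_N$ almost surely, and the empirical measures of any two profiles in $\mathcal X_N$ are within $o(1)$ in $\cW_1$.

Let $\bx^N\in\mathcal X_N$ be arbitrary. By \eqref{eq:lip}, the nonrandomizing players minimize $F(\cdot,\mu_{\bx^N})$ up to a uniform $o(1)$. They carry mass $1-o(1)$, so every limit point of $\mu_{\bx^N}$ is an MFE. Hence $\mu_{\bx^N}\to m$.

Choose a cycle in $S$ with $\sum_jc(a_j,a_{j+1})>0$. Each neighborhood of $a_j$ eventually contains a fixed positive fraction of the players. So the players $i_j$ in \eqref{eq:cycle} can be chosen among those who do not randomize. Since $\bx^N$ was arbitrary, \eqref{eq:cycle} holds uniformly on $\mathcal X_N$. Taking expectations, we see that for large $N$ one of these players gains by deviating. This is a contradiction.

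\medskip\noindent{\bf 4.} We prove (iii). Let $\Gamma:[0,1]\to S$ be the curve, oriented so that the circulation of $b$ is positive. We have $c(x,y)=b(x)\cdot(y-x)+O(|x-y|^2)$ on $D\times D$. So the sum of $c$ along the cycle $a_j=\Gamma(j/n)$ converges to the circulation as $n\to\infty$. It is positive for some $n$, whence $\lambda(m)>0$.

The Jacobian of $b$ has entries $(\partial_{x_l}\partial_{x_j}k+\partial_{y_l}\partial_{x_j}k)(x,x)$, and the first term is symmetric in $(j,l)$. If the second is not symmetric at an interior point of $S$, Stokes' theorem gives a small circle in $S$ with nonzero circulation.
\end{proof}

\section{Finitely supported equilibria and lattice points}\label{sec:finite}

\subsection{Localization of approximate equilibria}
We work under the hypotheses of Theorem \ref{thm:finite}. Write $[u]$ for the class of $u\in\R^r$ in $\R^r/\R\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

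\begin{lemma}\label{lem:J}
The linear map
\[
\cJ(z,v):=\Big(\big[(\ell_{z,v}(a_j))_j\big],\ \big(H_jv_j+\nabla\ell_{z,v}(a_j)\big)_j\Big)
\]
is an isomorphism from $E\times(\R^d)^r$ onto $(\R^r/\R\mathbf 1)\times(\R^d)^r$. The map $\cJ_0v:=(H_jv_j+\nabla\ell_{0,v}(a_j))_j$ is an automorphism of $(\R^d)^r$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:pos} to $\eta=\sum_jz_j\delta_{a_j}+t^{-1}\sum_jp_j(\delta_{a_j+tv_j}-\delta_{a_j})$ and let $t\to0$. This gives
\[
\sum_jz_j\,\ell_{z,v}(a_j)+\sum_jp_j\,v_j\cdot\nabla\ell_{z,v}(a_j)\ge0 .
\]
Suppose that $\cJ(z,v)=0$, or that $z=0$ and $\cJ_0v=0$. In both cases the first sum vanishes and the second equals $-\sum_jp_jv_j\cdot H_jv_j$. Hence $v=0$, and in the first case regularity then gives $z=0$. Both maps are thus injective between spaces of equal dimension.
\end{proof}

Consequently $v(z)$ is well defined, and $z\mapsto[(\ell_{z,v(z)}(a_j))_j]$ is an affine bijection from $E$ onto $\R^r/\R\mathbf 1$. It maps $P_\tau$ onto the compact polytope
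\begin{equation}\label{eq:Q}
Q_\tau:=\big\{[u]:\ u_j-u_l+c(a_j,a_l)\le\tau\ \text{ for all }j\ne l\big\}.
\end{equation}
By Lemma \ref{lem:dual}, $Q_0$ is nonempty exactly when $\lambda(m)=0$.

Fix disjoint closed balls $B_j\subset D$, centered at $a_j$, on which $\nabla_x^2F(\cdot,m)$ is positive definite. By \eqref{eq:lip}, for $\nu\in\cP(D)$ close to $m$, the function $F(\cdot,\nu)$ is strongly convex on each $B_j$ with a uniform constant. Its minimizer on $B_j$ is within $C\cW_1(\nu,m)$ of $a_j$. Since $M=S$, its global minimizers lie in $\bigcup_jB_j$.

Call a sequence of profiles \emph{clustered} if the players split into groups $I_1,\dots,I_r$ such that
\[
x^i=a_j+\xi^i/N\quad(i\in I_j),\qquad |I_j|=Np_j+z_j,
\]
with $z$ and $\max_i|\xi^i|$ bounded in $N$. We then write $v_j$ for the mean of the $\xi^i$ over $I_j$. For large $N$, the regret equals $\max_{i,l}G_{il}$, where
\[
G_{il}:=F(x^i,\mu^{-i})-\min_{B_l}F(\cdot,\mu^{-i}).
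\]

\begin{lemma}\label{lem:exp}
For a clustered sequence and $i\in I_j$, put $\zeta^i:=w_j(z,v)+H_j(\xi^i-v_j)$. Then, uniformly in $i$,
\begin{align}
NG_{il}&=\ell_{z,v}(a_j)-\ell_{z,v}(a_l)+c(a_j,a_l)+o(1),\qquad l\ne j,\label{eq:far}\\
N\nabla_xF(x^i,\mu^{-i})&=\zeta^i+o(1),\label{eq:grad}\\
N^2G_{ij}&=\tfrac12\,\zeta^i\cdot H_j^{-1}\zeta^i+o(1).\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
For $f\in C^2(D)$, Taylor's formula gives
\[
N\int f\,d(\mu-m)=\sum_l\big[z_lf(a_l)+p_l\nabla f(a_l)\cdot v_l\big]+O\big(\|f\|_{C^2}/N\big).
\]
Together with \eqref{eq:lin} and \eqref{eq:self}, this yields
\[
F(\cdot,\mu^{-i})=F(\cdot,m)+\frac1N\big[\ell_{z,v}-k(\cdot,a_j)\big]+o(1/N)\quad\text{in }C^2(D).
\]
Differentiating at $x^i=a_j+\xi^i/N$ gives \eqref{eq:grad}.

The minimizer of $F(\cdot,\mu^{-i})$ on $B_l$ is within $O(1/N)$ of $a_l$, and the gradient is $O(1/N)$ at that distance from $S$. Thus $G_{il}=F(a_j,\mu^{-i})-F(a_l,\mu^{-i})+O(N^{-2})$, which gives \eqref{eq:far}. Finally, the Hessian equals $H_j+o(1)$ between $x^i$ and the minimizer on $B_j$. So \eqref{eq:near} follows from \eqref{eq:grad}.
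\end{proof}

\begin{lemma}\label{lem:loc}
Every sequence of profiles with $R(\bx^N)=O(N^{-2})$ is clustered. If the $\bx^N$ are Nash equilibria, then for large $N$ all players in a group use the same action.
\end{lemma}

\begin{proof}
By uniqueness of the MFE, $\mu\to m$. By \eqref{eq:lip} and $M=S$, all players are within $o(1)$ of $S$. Put $I_j:=\{i:x^i\in B_j\}$ and $q_j:=|I_j|/N$, so that $q\to p$. Let $y_j\to a_j$ be the minimizer of $F(\cdot,\mu)$ on $B_j$.

For $i\in I_j$, the minimizer of $F(\cdot,\mu^{-i})$ on $B_j$ is within $O(1/N)$ of $y_j$, by \eqref{eq:lip} and strong convexity. It is also within $O(R(\bx^N)^{1/2})$ of $x^i$. Hence $|x^i-y_j|=O(1/N)$, and the measure $\nu_{q,y}:=\sum_jq_j\delta_{y_j}$ is within $O(1/N)$ of $\mu$ and of every $\mu^{-i}$ in $\cW_1$.

Each group is nonempty, no player gains more than $O(N^{-2})$ by moving to some $y_l$, and $\nabla_xF(y_j,\mu)=0$. Therefore
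\[
\Phi(q,y):=\Big(\big[(F(y_j,\nu_{q,y}))_j\big],\ \big(\nabla_xF(y_j,\nu_{q,y})\big)_j\Big)=O(1/N).
\]
By Assumption \ref{ass}, $\Phi$ is of class $C^1$ near $(p,a)$, with $q$ ranging over the simplex. It vanishes at $(p,a)$, where its differential is $\cJ$. Lemma \ref{lem:J} gives $|q-p|+|y-a|=O(1/N)$. So the sequence is clustered.

Now let $\bx^N$ be a Nash equilibrium, and let $i,i'\in I_j$. Then $\nabla_xF(x^i,\mu^{-i})=\nabla_xF(x^{i'},\mu^{-i'})=0$, and $\cW_1(\mu^{-i},\mu^{-i'})=|x^i-x^{i'}|/(N-1)$. Strong convexity and \eqref{eq:lip} give
\[
|x^i-x^{i'}|\le C\,|\nabla_xF(x^{i'},\mu^{-i})|\le\frac{C'}N|x^i-x^{i'}| .
\]
Hence $x^i=x^{i'}$ for large $N$.
\end{proof}

\subsection{Counting pure equilibria}

\begin{proof}[Proof of Theorem \ref{thm:finite} {\rm(i)}]
The claims about $P$ follow from \eqref{eq:Q}. Given $z\in Z_N$, put $n=Np+z$. If $n_j$ players use the action $y_j$, their first-order conditions read
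\[
\nabla_xF\Big(y_j,\sum_lq^j_l\delta_{y_l}\Big)=0,\qquad q^j_l:=\frac{n_l-\mathbf 1_{\{l=j\}}}{N-1},\qquad j=1,\dots,r .
\]
Regard the probability vectors $q^1,\dots,q^r$ as parameters. When they all equal $p$, the point $y=a$ is a solution, and the differential in $y$ is $\cJ_0$. By the implicit function theorem, for parameters near $p$ there is exactly one solution in a fixed neighborhood of $a$, and it satisfies $|y-a|\le C\max_j|q^j-p|$. Call the resulting profile $\bx^{N,z}$.

For $z$ in a bounded set these profiles are clustered. By \eqref{eq:grad}, $w_j(z,v)=o(1)$, so $v=v(z)+o(1)$. Convexity on $B_j$ gives $G_{ij}=0$ for $i\in I_j$. By \eqref{eq:far}, the largest of the other $NG_{il}$ equals $\gamma(z,v(z))+o(1)$. The error is uniform for bounded $z$, because Lemma \ref{lem:exp} applies to every clustered sequence. Thus, for large $N$, the profile $\bx^{N,z}$ is a Nash equilibrium if $z\in P_{-\tau}$ and is not one if $z\notin P_\tau$.

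By Lemma \ref{lem:loc} and the uniqueness in the implicit function theorem, for large $N$ every Nash equilibrium is a relabeling of some $\bx^{N,z}$ with $z$ in a fixed bounded set. Distinct $z$ give distinct group sizes. Both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite} {\rm(ii)}]
In the coordinates $(z_1,\dots,z_{r-1})$, we have $\Lambda=\Z^{r-1}$ and $Z_N=\Lambda-N(p_1,\dots,p_{r-1})$. The numbers $1,p_1,\dots,p_{r-1}$ are rationally independent. By Weyl's theorem \cite{Weyl}, the cosets $Z_N$ are equidistributed in $E/\Lambda$.

For real $\tau$, let $f_\tau(Z):=\#(Z\cap P_\tau)$ for $Z\in E/\Lambda$. The functions $f_\tau$ and $\min(f_\tau,1)$ are Riemann integrable. Their integrals are the volumes of $P_\tau$ and of its image in $E/\Lambda$. By \eqref{eq:Q}, $\vol(P_\tau\setminus P_{-\tau})\to0$ as $\tau\downarrow0$. Now average the bounds of (i) for $\cN_N$ and for $\min(\cN_N,1)$, and let $\tau\downarrow0$.
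\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite} {\rm(iii)}]
{\bf 1.} Put $\psi(z,v):=\max_j\frac12w_j\cdot H_j^{-1}w_j$. Both $\psi$ and $\gamma$ are jointly convex. At an interior point of $Q_0$, all the inequalities in \eqref{eq:Q} are strict. Controllability means that $v\mapsto[(\ell_{0,v}(a_j))_j]$ is onto. Hence for every $z$ there is a $v$ with $\gamma(z,v)<0$.

The sets $\{\gamma\le0,\ \psi\le t\}$ are compact, since $Q_0$ is compact and $\cJ$ is invertible. So the minimum defining $\Psi$ is attained, and $\Psi$ is finite, convex, continuous and coercive, with zero set $P$. In particular, the minimizers of $\Psi$ over $Z_N$ stay bounded.

\medskip\noindent{\bf 2.} For the upper bound, let $z^N$ minimize $\Psi$ over $Z_N$. Passing to subsequences, we may assume $z^N\to z$. Fix $\tau>0$. A convex combination of an optimal and a strictly feasible point gives a $v$ with $\gamma(z,v)<0$ and $\psi(z,v)\le\Psi(z)+\tau$. Place $Np_j+z^N_j$ players at $a_j+v_j/N$. By \eqref{eq:far}, moving to another ball is unprofitable for large $N$. So \eqref{eq:near} gives
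\[
N^2\eps_N\le\psi(z^N,v)+o(1)\le\Psi(z^N)+\tau+o(1).
\]

\noindent{\bf 3.} For the lower bound, take optimal profiles. By Step 2 and Lemma \ref{lem:loc} they are clustered, with parameters $(z^N,v^N)$ that we may assume converge to some $(z,v)$. Since $N\eps_N\to0$, \eqref{eq:far} gives $\gamma(z,v)\le0$. The mean of the $\zeta^i$ over $I_j$ is $w_j(z^N,v^N)$. Averaging \eqref{eq:near} over each group and using Jensen's inequality, we obtain
\[
N^2\eps_N\ge\psi(z,v)+o(1)\ge\Psi(z)+o(1)=\Psi(z^N)+o(1)\ge\min_{Z_N}\Psi+o(1).\qedhere
\]
\end{proof}

\begin{remark}
The profiles $\bx^{N,z}$ exist whenever $z/N$ is small and $N$ is large. They are rest points of the particle system of \cite{TT} at zero temperature. That system therefore has at least a constant times $N^{r-1}$ rest points near $m$, up to relabeling, while the number of Nash equilibria stays bounded.
\end{remark}

\subsection{Three atoms}
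For a $3\times3$ matrix $A$, let
\[
Q(A):=\{[u]:u_j-u_l\le A_{jj}-A_{lj}\ \text{ for all }j\ne l\}.
\]
We use the coordinates $(z_1,z_2)$ on $E$ and $(u_1-u_3,u_2-u_3)$ on $\R^3/\R\mathbf 1$. When the map $z\mapsto[Az]$ is invertible, let $\cV(A)$ be the area of the preimage of $Q(A)$. Such matrices form an open set, on which $\cV$ is continuous. For a cost \eqref{eq:model} with three atoms and $A_{jl}=K(a_j,a_l)$, the set $Q_0$ is a translate of $Q(A)$, and $\ell_{z,0}(a_j)=(Az)_j$.

Let $A^s$ and $A^a$ be the symmetric and antisymmetric parts of $A$. For $\{j,l,n\}=\{1,2,3\}$, put
\[
s_j:=A^s_{jj}-A^s_{jl}-A^s_{jn}+A^s_{ln},\qquad \omega:=A^a_{12}+A^a_{23}+A^a_{31},\qquad\Delta:=s_1s_2+s_2s_3+s_3s_1 .
\]

\begin{lemma}\label{lem:tri}
Assume $s_1,s_2,s_3\ge0$ and $\Delta+\omega^2>0$. Then $z\mapsto[Az]$ is invertible and
\[
\cV(A)\le\frac{\Delta}{\Delta+\omega^2}.
\]
If in addition $|\omega|\le\min_js_j$, then $\cV(A)=(\Delta-\omega^2)/(\Delta+\omega^2)$.
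\end{lemma}

\begin{proof}
In our coordinates, the map has matrix
\[
\begin{pmatrix}s_1+s_3&s_3+\omega\\ s_3-\omega&s_2+s_3\end{pmatrix},
\]
whose determinant is $\Delta+\omega^2$.

The constraints defining $Q(A)$ confine $u_j-u_l$ to the interval $[A_{jl}-A_{ll},A_{jj}-A_{lj}]$, of length $s_j+s_l$. For $(j,l)=(1,2),(2,3),(3,1)$, the three differences sum to zero and the three midpoints sum to $\omega$. So the area of $Q(A)$ is $f(\omega)$, where $f$ is the convolution of the indicators of three centered intervals of these lengths. The function $f$ is even and log-concave, hence largest at $0$.

For $|t|\le\min_js_j$, the value $f(t)$ is the area of a rectangle with sides $s_2+s_3$ and $s_1+s_3$, less two corners which are right isosceles triangles with legs $s_3+t$ and $s_3-t$. Thus $f(t)=\Delta-t^2$, and in particular $f(0)=\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:potential}]
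If $\varphi$ is even, any minimizer of the coercive function $\sum_ig(x^i)+\frac1{N-1}\sum_{i<j}\varphi(x^i-x^j)$ is a Nash equilibrium.

Otherwise, choose $a_1,a_2$ with $\varphi(a_1-a_2)\ne\varphi(a_2-a_1)$, and let $\bar\varphi$ be the mean of these two values. Apply monotonicity to the difference between $\delta_{a_1}\pm\delta_{a_2}$ and a translate of it, and send the translation to infinity. This gives $\varphi(0)\pm\bar\varphi\ge0$.

Put $A_{jl}:=\varphi(a_j-a_l)$. As $|a_3|\to\infty$, the matrix $A$ converges to a matrix with
\[
s_1=s_2=\varphi(0)-\bar\varphi\ge0,\qquad s_3=\varphi(0)+\bar\varphi\ge0,\qquad\omega\ne0 .
\]
By Lemma \ref{lem:tri} and continuity, we can fix $a_3$ so that $z\mapsto[Az]$ is invertible and $\cV(A)<1$.

Let $m=\sum_jp_j\delta_{a_j}$ have positive, rationally independent weights. Let $\rho\ge0$ be smooth and coercive, vanish exactly at the $a_j$, and have Hessian $I$ there. For $t>0$, take $g=t\rho-\varphi*m$. Then $F(\cdot,m)=t\rho$, so $m$ is a regular MFE with $H_j=tI$. It is the only MFE by Theorem \ref{thm:mono}.

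The kernel $k$ does not depend on $t$, so $v(z)=O((1+|z|)/t)$ as $t\to\infty$. Hence the affine map $z\mapsto[(\ell_{z,v(z)}(a_j))_j]$ converges to $z\mapsto[Az]$, and $\vol P\to\cV(A)$. Fix $t$ with $\vol P<1$. By Theorem \ref{thm:finite} (ii), the set of $N$ without a pure equilibrium has density at least $1-\vol P>0$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:rps}]
Here $A^s=I$, so $F$ is Lasry--Lions monotone and $m$ is regular. Also $s_j=1$, $\omega=3\theta$, and $\ell_{z,v}(a_j)=(Az)_j$ for all $v$. For $|\theta|\le\frac13$, Lemma \ref{lem:tri} gives $\vol P=(1-3\theta^2)/(1+3\theta^2)$. In particular $P\ne\emptyset$ and $\lambda(m)=0$.

Suppose that two interior points of $P$ differ by some $h\in\Lambda\setminus\{0\}$. The intervals in the proof of Lemma \ref{lem:tri} have length $2$, so any two coordinates of $Ah$ differ by less than $2$. Since $\sum_jh_j=0$,
\[
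|h|^2=h\cdot Ah<\sum_j|h_j|\le|h|^2,
\]
which is impossible. So the image of $P$ in $E/\Lambda$ has volume $\vol P$, and Theorem \ref{thm:finite} (ii) gives the stated density.

For large $N$, all players of an optimal profile lie near $S$, where the $\chi_j$ are locally constant, and all three groups are nonempty. A player at $x^i$ near $a_j$ who moves to $a_l$ then gains exactly
\[
\rho(x^i)+\frac{(Az)_j-(Az)_l+c(a_j,a_l)}{N-1}.
\]
Hence $(N-1)\eps_N\ge\min_{z\in Z_N}\gamma(z,0)$. If $\theta\ne0$, then $\vol P_\tau<1$ for some $\tau>0$. By equidistribution, $Z_N$ misses $P_\tau$ for infinitely many $N$. Therefore $\limsup N\eps_N\ge\tau$.
\end{proof}

\end{document}
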